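# A spectral gap of order (1−β)² throughout the zero-field high-temperature Sherrington–Kirkpatrick phase

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order in $1-\beta$ of the spectral gap of single-site heat-bath dynamics for the zero-field Gaussian Sherrington–Kirkpatrick model. There is an absolute constant $c>0$ such that, for every fixed $0<\beta<1$, the unscaled gap lies between $c(1-\beta)^2$ and $(1-\beta)^2+o(1)$ with probability tending to one as the number $n$ of spins grows. In the same regime, the worst-start mixing time has order $(1-\beta)^{-2}\log n$, again with absolute constants.

## 1 The theorems and the structure of the proof

How much does a spin glass slow down as it is cooled toward its transition? For the Sherrington–Kirkpatrick (SK) model, mean-field calculations predict a relaxation time of order $(1-\beta)^{-2}$ [14, 20, 21]. OpenAI [17] recently proved that the relaxation time stays bounded in the dimension at each $\beta<1$, without estimating its dependence on $\beta$. We prove the predicted order, for all observables at once and with no logarithmic loss.

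Fix $0<\beta<1$ and write $j=\beta^2$. The symmetric matrix $J$ has zero diagonal and independent $N(0,j/n)$ entries above it. For $h\in\mathbb R^n$, define on $\{-1,1\}^n$

$$\mu_h(x)\propto e^{x^TJx/2+h\cdot x},\qquad \mathcal D_h(f)=\sum_i\mathbb E_{\mu_h}\operatorname{Var}(f\mid x_{-i}),\qquad \gamma(h)=\inf_f\frac{\mathcal D_h(f)}{\operatorname{Var}_{\mu_h}f}.$$

Thus $\gamma(h)$ is the gap of the dynamics that resamples each spin at rate one. At zero field, let $S_t$ be its semigroup and $t_{\rm mix}(\varepsilon)$ its worst-start total-variation mixing time.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that, for every fixed $\beta\in(0,1)$ and $\delta>0$,*

$$\mathbb P_J\{c(1-\beta)^2\le\gamma(0)\le(1-\beta)^2+\delta\}\longrightarrow1 .$$

**Theorem 1.2.** *There is an absolute constant $C$ such that, for all fixed $\beta,\varepsilon\in(0,1)$,*

$$\mathbb P_J\{t_{\rm mix}(\varepsilon)\le C(1-\beta)^{-2}\log n\}\longrightarrow1 .$$

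By [18, Theorem 1.1], the dynamics has cutoff at $\log n/(2\lambda(\beta))$, where the implicitly defined rate satisfies $0<\lambda(\beta)\le(1-\beta)^2$. Theorem 1.2 therefore determines its order:

$$(2C)^{-1}(1-\beta)^2\le\lambda(\beta)\le(1-\beta)^2\qquad(0<\beta<1).$$

The new assertions are the lower bounds on $\gamma(0)$ and $\lambda(\beta)$. How large $n$ must be depends on $\beta$, and we make no claim for temperatures that vary with $n$. For the chain that updates one uniform site per step, the gap is divided by $n$ and the cutoff time is multiplied by $n$.

### 1.1 Earlier results and methods

Eldan, Koehler, and Zeitouni [11] proved a dimension-free gap for $\beta<1/4$. The range was extended by Anari, Koehler, and Vuong [2], by Wang [24] to $\beta<1/2$, and slightly further by Boban, Li, and Oveis Gharan [3].

The full range $\beta<1$ was reached in [17], which is our starting point. Its constant is exponential in a covariance bound obtained from unquantified stability margins. Linear observables show that the gap is at most $(1-\beta)^2+o(1)$, by the covariance formula of Brennecke, Schertzer, Xu, and Yau [5].

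At $\beta=1$, the relaxation time is $n^{2/3+o(1)}$ [19]. One of the proofs there bounds the posterior covariance at small observation times $t$ by $(1+\epsilon)/t$. We need a subcritical counterpart with a bounded additive error, since a factor $1+\epsilon$ would cost a power of $1-\beta$.

We use Eldan's stochastic localization [10] in its Gaussian-observation form [9], together with the variance and entropy framework of Chen and Eldan [7]. Covariance bounds that hold only with high probability are known to give weak Poincaré inequalities [13]. We obtain a full inequality by combining the stopping argument of [17] with an adaptation of Neveu's martingale proof of hypercontractivity [16].

Celentano [6] proved local convexity of the Thouless–Anderson–Palmer (TAP) free energy [22] by Gaussian comparison after approximate message passing. We follow his method, using Bolthausen's iteration [4], and extract an explicit eigenvalue bound. Lee, Sandhu, and Shi [15] also use TAP convexity for sampling at $\beta<1$. Du, Huang, Mohanty, and Rajaraman [8] compare the posterior covariance with the inverse TAP Hessian by the cavity method, and Section 6 follows that strategy to prove the operator-norm form we need. The posterior and cavity gaps used there have a counterpart in [18, Section 3].

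### 1.2 Notation and imported estimates

For vectors, products and scalar functions act coordinatewise. We write $\langle v\rangle=n^{-1}\sum_iv_i$ and $\|v\|_n=\langle v^2\rangle^{1/2}$, and $D_v$ is the diagonal matrix of $v$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Let $m(h)$ and $\Sigma(h)$ be the mean and covariance of $\mu_h$. If $d_if$ is half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$, then $\mathcal D_h(f)\le\mathbb E_{\mu_h}\sum_i(d_if)^2$.

Constants may depend on $\beta$ unless called absolute. "With high probability" refers to $n\to\infty$. An event is *exponentially likely* if, for some $a>0$, its conditional probability given $J$ is at least $1-e^{-an}$ with high probability.

Let $Y(t)=tX+B(t)$, where $X\sim\mu_0$ and $B$ is an independent Brownian motion. The posterior at time $t$ is $\mu_{Y(t)}$, and a subscript $t$ refers to this law. With $I(t)$ the innovation Brownian motion, one has [17, Section 2.1]

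$$d\,\mathbb E_tf=\operatorname{Cov}_t(f,x)\cdot dI(t),\qquad \mathbb E\,\mathcal D_{Y(t)}(f)\le\mathcal D_0(f).\tag{1.1}$$

The same holds for the observation *started from $h$*, namely $h+tX+B(t)$ with $X\sim\mu_h$, with $\mathcal D_h$ on the right.

The TAP field map and Hessian are

$$F_h(y)=y-h+\big(j\langle\operatorname{sech}^2y\rangle I-J\big)\tanh y,$$

$$\mathsf H(m)=D_{1/(1-m^2)}+\mathsf G(m),\qquad \mathsf G(m)=j\langle1-m^2\rangle I-J-\tfrac{2j}nmm^T .$$

The matrix $\mathsf H(m)$ is the Jacobian of $m\mapsto F_h(\operatorname{atanh}m)$. Call $h$ *$\kappa$-stable* if $I+A^{1/2}\mathsf G(\tanh y)A^{1/2}\succeq\kappa I$ for all $y$ and all diagonal $A$ with

$$\|F_h(y)\|_n\le\kappa,\qquad 0\preceq A\preceq(1+\kappa)I,\qquad \|A-D_{\operatorname{sech}^2y}\|_F\le\kappa\sqrt n .$$

**Proposition 1.3** ([17]). *Fix $\beta<1$ and $T<\infty$. For every sufficiently small $\kappa>0$, the following statements hold.*

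1. *It is exponentially likely that $Y(t)$ is $4\kappa$-stable for all $t\le T$.*
2. *With high probability, $\|J\|\le3$ and, at every $\kappa$-stable $h$, the map $F_h$ has a unique zero $y_*(h)$ and*
$$\|\Sigma(h)\|\le C,\qquad\|m(h)-\tanh y_*(h)\|\le C,$$
$$\|y-y_*(h)\|\le C\|F_h(y)\|\quad\text{whenever }\|F_h(y)\|_n<\kappa .$$
3. *For each $\delta>0$ there is $C_\delta$ such that, with high probability, every $\kappa$-stable $h$ and every probability law $\nu=f^2\mu_h$ satisfy*
$$\|\mathbb E_\nu x-m(h)\|\le\delta\sqrt n+C_\delta(1+\mathcal D_h(f)).$$

These are Proposition 5.1, Lemma 5.7, and Propositions 7.2 and 7.3 of [17]. The covariance bound is Proposition 7.2 applied to linear functions, and the mean bound in part 2 is recorded at the end of its proof.

Let $Z$ be the zero-field partition function and $L(J)=Z/\mathbb EZ$. The *planted law* weights $(J,X,B)$ by $L(J)$. It is mutually contiguous with the original law, because $\mathbb EL^2\le(1-j)^{-1/2}$ and $\log L$ is tight [1]. After conjugation by $D_X$, it takes the following form [17, Section 5.4]:

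$$J=W+\tfrac jn\mathbf 1\mathbf 1^T\ \text{ off the diagonal},\qquad Y(t)=t\mathbf 1+\sqrt t\,g.\tag{1.2}$$

Here $W$ is a GOE matrix with off-diagonal variance $j/n$, and $g$ is an independent standard Gaussian vector. All conclusions that we transfer between the two laws are invariant under this conjugation.

### 1.3 The proof mechanism

Observation removes variance at a relative rate of at most $\|\Sigma(Y(t))\|$. We bound this norm, up to an absolute additive constant, by an explicit function $\Lambda(t)$. Its integral is at most $2\log\frac1{1-\beta}+O(1)$, so a fraction of order $(1-\beta)^2$ of the variance survives until the posterior has an absolute gap.

The sharp covariance bound is proved only with high probability. A hypercontractive estimate shows that no observable can lose much variance on the exceptional event. As a result, the unknown constants of Proposition 1.3 affect only errors that vanish as $n\to\infty$.

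### 1.4 The three inputs

Let $\xi_s\sim N(s,s)$. Let $s(t)$ be the unique nonnegative solution of $s=t+j\,\mathbb E\tanh\xi_s$, which is continuous in $t$ [17, Lemma 4.2]. Put

$$\varrho(t)=\beta\big(\mathbb E\operatorname{sech}^4\xi_{s(t)}\big)^{1/2}\in(0,\beta],\qquad\Lambda(t)=(1-\varrho(t))^{-2}.$$

**Input 1: a uniform terminal gap** (Section 7). Call a field *terminal* if, after changing at most two coordinates, it lies within distance $3\sqrt{Tn}$ of $\{-T,T\}^n$. There is an absolute $T\ge144$ such that, with high probability, every Ising law with interaction $uJ$, $0\le u\le1$, and a terminal field has gap at least $1/2$.

We fix this $T$, and then fix $\kappa$ from Proposition 1.3.

**Input 2: an explicit Hessian bound** (Section 5). For some $\eta>0$, the following event is exponentially likely. For all $t\le T$, every $h$ with $\|h-Y(t)\|_n\le\eta$ is $\kappa$-stable, and

$$\mathsf H(m')\succeq(\Lambda(t)+1)^{-1}I\quad\text{for all }m'\in(-1,1)^n\text{ with }\|m'-\tanh y_*(h)\|_n\le\eta .\tag{1.3}$$

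**Input 3: the covariance equation** (Section 6). For each fixed $t\in[0,T]$ and $h=Y(t)$, we have $\|\mathsf H(m(h))\Sigma(h)-I\|\to0$ in probability.

By Proposition 1.3(2), the bound (1.3) applies at $m'=m(Y(t))$. Testing Input 3 on a top eigenvector of $\Sigma$ then gives

$$\mathbb P\{\|\Sigma(Y(t))\|>\Lambda(t)+2\}\longrightarrow0\qquad\text{for each }t\in[0,T].\tag{1.4}$$

### 1.5 Organization

Sections 2 and 3 deduce the two theorems from these inputs. Section 4 proves the scalar inequality behind Input 2. Sections 5, 6, and 7 establish Inputs 2, 3, and 1, respectively.

## 2 From typical covariance bounds to the sharp gap

### 2.1 Integrating the covariance profile

The density of $\xi_s$ at $y$ is $e^{2y}$ times its density at $-y$. Hence

$$\mathbb E[(1-\tanh\xi_s)\,\phi(\xi_s)]=0\qquad\text{for every odd integrable }\phi.\tag{2.1}$$

**Lemma 2.1.** *There is an absolute $c>0$ such that $v_*:=\exp\{-\int_0^T(\Lambda(t)+2)\,dt\}\ge c(1-\beta)^2$.*

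*Proof.* Put $\omega(s)=(\mathbb E\operatorname{sech}^4\xi_s)^{1/2}$. Gaussian differentiation and (2.1) give

$$\frac d{ds}\mathbb E\tanh\xi_s=\mathbb E[(1-\tanh\xi_s)\operatorname{sech}^2\xi_s]=\omega(s)^2 .$$

Thus $dt=(1-\beta^2\omega(s)^2)\,ds$. Since $s(T)\le T+1$,

$$\int_0^T\Lambda(t)\,dt=\int_0^{s(T)}\frac{1+\beta\omega(s)}{1-\beta\omega(s)}\,ds\le\int_0^{T+1}\frac{2\,ds}{1-\beta\omega(s)} .$$

From $\operatorname{sech}^4y=1-2y^2+O(y^4)$ we get $\omega(s)=1-s+O(s^2)$. Therefore, with an absolute $C_0$,

$$1-\beta\omega(s)=(1-\beta)\omega(s)+1-\omega(s)\ge(1-\beta+s)(1-C_0s).$$

Away from $s=0$, the continuous function $1-\omega$ has a positive lower bound on $[0,T+1]$. The last integrand is therefore at most $2/(1-\beta+s)$ plus an absolute constant, and integration proves the lemma. ∎

### 2.2 Stopping and the terminal variance

We run the stopping argument of [17, Section 2] from a general initial field, because Section 6 needs that generality. Of the three inputs, this subsection uses only the first.

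Let $\mathcal O$ be the interior of the set of $2\kappa$-stable fields. For a horizon $T'\le T$, let $\tau$ be the minimum of $T'$ and the exit time from $\mathcal O$. A path is *good* if it stays in $\mathcal O$ through time $T'$ and ends at a terminal field. Call $h$ *regular with horizon $T'$* if the path started from $h$ is good with probability at least $1-e^{-a_0n}$. Finally, let $\mathcal U(h)$ be the set of $h'$ such that $\|(h'-h)_{S^c}\|\le10$ for some set $S$ of at most two sites.

**Lemma 2.2.** *For a suitable $a_0>0$ and each fixed $t\in[0,T]$, with high probability every field in $\mathcal U(Y(t))$ is regular with horizon $T-t$.*

*Proof.* We first show that $\mathcal U(h)\subset\mathcal O$ when $h$ is $4\kappa$-stable and $n$ is large. Given $h'\in\mathcal U(h)$ and $y'$, put $y=y'-h'+h$. Then $\|\tanh y-\tanh y'\|\le13$. It follows that

$$\|F_h(y)-F_{h'}(y')\|+\|\operatorname{sech}^2y-\operatorname{sech}^2y'\|+\sqrt n\,\|\mathsf G(\tanh y)-\mathsf G(\tanh y')\|\le C.$$

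So $h'$ is $3\kappa$-stable, and every field within $\kappa\sqrt n$ of $h'$ is $2\kappa$-stable.

Let $\mathcal A$ be the event that $Y$ is $4\kappa$-stable on $[t,T]$ and ends within $2\sqrt{Tn}$ of $\{-T,T\}^n$. By Proposition 1.3(1) and a Gaussian norm bound, it fails with conditional probability at most $e^{-4a_0n}$ for some $a_0>0$. By Markov's inequality, with high probability $h=Y(t)$ has the property that the continuation $h+uX+B'(u)$, $X\sim\mu_h$, violates $\mathcal A$ with probability at most $e^{-2a_0n}$.

Take $h'\in\mathcal U(h)$, with exceptional set $S$, and let $X'\sim\mu_{h'}$. Both $(h'-h)_{S^c}\cdot x_{S^c}$ and the interaction between $S$ and $S^c$ are $O(\sqrt n)$, uniformly in $x$. Hence the marginals of $\mu_{h'}$ and $\mu_h$ on $S^c$ have density ratio at most $e^{C\sqrt n}$.

Except with probability $e^{C\sqrt n-2a_0n}$, there is therefore a configuration $x$, equal to $X'$ off $S$, for which $h+ux+B'(u)$ satisfies $\mathcal A$. Since $h'+uX'+B'(u)\in\mathcal U(h+ux+B'(u))$ for every $u$, the path from $h'$ is then good. ∎

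**Lemma 2.3.** *Fix $\delta>0$. With high probability, for every regular $h$ and every $f$ with $\mathbb E_{\mu_h}f^2=1$ and $\mathcal D_h(f)\le1$,*

$$\mathbb E\operatorname{Var}_\tau f\le2\mathcal D_h(f)+\delta .\tag{2.2}$$

*Moreover, there is $c_\beta>0$ such that, with high probability, $\gamma(h)\ge c_\beta$ at every regular $h$.*

*Proof.* Put $N_t=\mathbb E_tf^2$ and $a_t=\operatorname{Cov}_t(f^2,x)/N_t$. Let $\mathbb P^f$ be the law of the stopped path weighted by $N_\tau$. By (1.1) and Itô's formula, its relative entropy with respect to the unweighted law is $\frac12\mathbb E\int_0^\tau N_t\|a_t\|^2dt$.

Bound one factor $\|a_t\|$ by $2\sqrt n$ and the other by Proposition 1.3(3), with tolerance $\delta'$. By (1.1), the entropy is at most $T(\delta'n+2C_{\delta'}\sqrt n)$. The entropy inequality for an event gives

$$\mathbb P^f(\text{not good})\le\frac{T(\delta'n+2C_{\delta'}\sqrt n)+\log2}{a_0n}\le\delta$$

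for small $\delta'$ and large $n$. Since $\operatorname{Var}_\tau f\le N_\tau$, these paths contribute at most $\delta$ to (2.2). Good paths contribute at most $2\mathcal D_h(f)$, by Input 1 and (1.1).

Now suppose that $f$ is also centered, and put $V(t)=\mathbb E\operatorname{Var}_{t\wedge\tau}f$. Then $V(0)=1$ and, for almost every $t$,

$$V'(t)=-\mathbb E\big[1_{\{t<\tau\}}\|\operatorname{Cov}_t(f,x)\|^2\big],\qquad\|\operatorname{Cov}_t(f,x)\|^2\le\|\operatorname{Cov}_t(x)\|\operatorname{Var}_tf .\tag{2.3}$$

Proposition 1.3(2) gives $V(T')\ge e^{-CT}$. Taking $\delta=e^{-CT}/2$ in (2.2) shows that $\gamma(h)\ge e^{-CT}/4$. ∎

### 2.3 Hypercontractivity of the stopped observation

**Lemma 2.4.** *Let $\pi$ be a law on the cube whose tilts by $e^{\theta\cdot x}$, $\|\theta\|_n\le r$, have covariance at most $KI$, where $K\ge4/r$. Then, for all $\theta$ and all laws $\nu$,*

$$\log\mathbb E_\pi e^{\theta\cdot(x-\mathbb E_\pi x)}\le\tfrac K2\|\theta\|^2,\qquad\|\mathbb E_\nu x-\mathbb E_\pi x\|^2\le2K\operatorname{KL}(\nu\|\pi).$$

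*Proof.* For $\|\theta\|_n\le r$, the first bound is Taylor's formula. Otherwise its left side is at most $2\sqrt n\|\theta\|\le2\|\theta\|^2/r$. The second bound follows from the variational formula for entropy, optimized over $\theta$. ∎

By Proposition 1.3(2), the lemma applies to $\mu_h$ for every $h\in\mathcal O$, with $r=\kappa$ and one constant $K$. For the rest of this section, the observation starts from zero and has horizon $T$.

**Lemma 2.5.** *There are $p>2$ and $C$ such that, with high probability, all $f$ with $\mathbb E_{\mu_0}f^2=1$ and all $t\le T$ satisfy*

$$\mathbb E\big[1_{\{t<\tau\}}\|\operatorname{Cov}_t(f,x)\|^p\big]\le C .$$

*Proof.* Set $p=2+e^{-KT}/2$ and $q(t)=p-(p-2)e^{Kt}$. Then $q(0)=2$, $q\ge3/2$ on $[0,T]$, and $q'=-K(p-q)$. Define

$$\Phi_t=\big(\mathbb E_t|f|^{q(t)}\big)^{p/q(t)},\qquad\nu_t\propto|f|^{q(t)}\mu_{Y(t)} .$$

By (1.1) and Itô's formula, the drift of $\Phi_t$ is

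$$\frac p{q^2}\,\Phi_t\Big[q'\operatorname{KL}(\nu_t\|\mu_{Y(t)})+\frac{p-q}2\|\mathbb E_{\nu_t}x-\mathbb E_tx\|^2\Big].$$

Lemma 2.4 makes this nonpositive before $\tau$. The process is bounded at fixed $n$, so $\mathbb E\Phi_{t\wedge\tau}\le\Phi_0=1$.

For $t<\tau$ and a unit vector $e$, Hölder's inequality and the sub-Gaussian bound of Lemma 2.4 give

$$|\operatorname{Cov}_t(f,e\cdot x)|\le(\mathbb E_t|f|^{3/2})^{2/3}\,(\mathbb E_t|e\cdot(x-\mathbb E_tx)|^3)^{1/3}\le C\Phi_t^{1/p}.$$

Take the supremum over $e$, raise to the power $p$, and average. ∎

### 2.4 Completion of Theorem 1.1

Let $\pi_n(t)$ be the conditional probability, given $J$, that $\|\Sigma(Y(t))\|>\Lambda(t)+2$. By (1.4) and dominated convergence, $\int_0^T\pi_n(t)^{1-2/p}dt\to0$ in probability.

Let $f$ be centered, with variance one and $\mathcal D_0(f)\le1$. In (2.3), use the bound $\Lambda(t)+2$ where it holds. On the remaining event, use Hölder's inequality and Lemma 2.5. This gives

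$$V'(t)\ge-(\Lambda(t)+2)V(t)-C\pi_n(t)^{1-2/p}.$$

The error term does not depend on $f$. With high probability, therefore, $V(T)\ge3v_*/4$ for all such $f$.

The zero field is regular by Lemma 2.2, so (2.2) with $\delta=v_*/4$ yields $\mathcal D_0(f)\ge v_*/4$. This also holds when $\mathcal D_0(f)>1$. Lemma 2.1 now gives the lower bound.

For the upper bound, linear functions show that $\gamma(0)\le\|\Sigma(0)\|^{-1}$. By [5, Theorem 1.1], $\|\Sigma(0)-((1+\beta^2)I-J)^{-1}\|\to0$ in probability. Since $\lambda_{\max}(J)\to2\beta$, we have $\|\Sigma(0)\|\to(1-\beta)^{-2}$. ∎

## 3 From the Hessian bound to the mixing time

For $G\ge0$, put $\mathcal E(G)=\sum_i\mathbb E_{\mu_0}\operatorname{Ent}(G\mid x_{-i})$, where $\operatorname{Ent}G=\mathbb EG\log G-\mathbb EG\log\mathbb EG$.

**Proposition 3.1.** *There is an absolute $C_1$ with the following property. For each $\beta\in(0,1)$ there are $\delta\in(0,1)$ and $C_\beta$ such that, with high probability, every probability density $G\le e^{\delta n}$ relative to $\mu_0$ satisfies*

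$$\operatorname{Ent}_{\mu_0}G\le C_1(1-\beta)^{-2}\mathcal E(G)+C_\beta .$$

*Proof.* As in [7], we continue observing until the posterior is a product law. After time $T$, observe $Y'(u)=u(J+3I)^{1/2}X+B'(u)$ for $0\le u\le1$, with fresh Brownian noise. The posterior at time $T+u$ has interaction $(1-u)J$ and field $Y(T)+(J+3I)^{1/2}Y'(u)$.

Write $\pi_t$ for the posterior at time $t\le T+1$, and set

$$N_t=\mathbb E_{\pi_t}G,\quad\nu_t=G\pi_t/N_t,\quad H_t=\operatorname{KL}(\nu_t\|\pi_t),\quad a_t=\mathbb E_{\nu_t}x-\mathbb E_{\pi_t}x .$$

The remaining entropy is $e(t)=\mathbb E[N_tH_t]=\operatorname{Ent}_{\mu_0}G-\mathbb E[N_t\log N_t]$. Itô's formula and $\|J+3I\|\le6$ give

$$e'(t)=-\tfrac12\mathbb E[N_t\|a_t\|^2]\quad(t<T),\qquad e'(t)\ge-3\,\mathbb E[N_t\|a_t\|^2]\quad(t>T).$$

We always have $N_t\|a_t\|^2\le4ne^{\delta n}$. For small $\delta$, the failure of the exponentially likely events used below thus contributes $o(1)$.

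*First stage.* Work on the event of Input 2 and put $K_t=\Lambda(t)+1$. By the inverse function theorem and uniqueness of the root, $h\mapsto\tanh y_*(h)$ has Jacobian $\mathsf H(\tanh y_*(h))^{-1}\preceq K_tI$ on the ball $\|h-Y(t)\|_n<\eta$. Integrating $m(h)=\tanh y_*(h)+O(1)$ along a segment gives

$$\log\mathbb E_te^{\theta\cdot(x-\mathbb E_tx)}\le\tfrac12K_t\|\theta\|^2+C\|\theta\|\qquad(\|\theta\|_n\le\eta).$$

If $H_t\le\eta^2n/2$, use the variational formula with $\theta$ of length $\sqrt{2H_t/K_t}$ in the direction of $a_t$. It gives $\|a_t\|\le\sqrt{2K_tH_t}+C$, and hence $\frac12\|a_t\|^2\le(K_t+1)H_t+C$.

If $H_t>\eta^2n/2$, the inequality $H_t\le\delta n-\log N_t$ makes $N_t$ exponentially small, provided $\delta<\eta^2/4$. The two cases together give $e'\ge-(\Lambda+2)e-C$ on $(0,T)$.

*Second stage.* Suppose $\|B(T)\|_n\le2\sqrt T$ and $\|B'(u)\|_n\le2$. After any further tilt with $\|\theta\|_n\le1$, the posterior field is within $(2\sqrt T+12)\sqrt n\le3\sqrt{Tn}$ of $TX$. By Input 1, these tilts have covariance at most $2I$. Lemma 2.4 gives $\|a_t\|^2\le8H_t$, so $e'\ge-24e-1$ on $(T,T+1)$.

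Combining the stages yields $e(T+1)\ge e^{-24}v_*\operatorname{Ent}_{\mu_0}G-C$. The last posterior is a product law, so its entropy is at most the sum of its single-site conditional entropies. By the chain rule, conditioning on the observation can only decrease the average of each term. Thus $e(T+1)\le\mathcal E(G)$, and Lemma 2.1 finishes the proof. ∎

*Proof of Theorem 1.2.* We use the following consequence of the heat-kernel estimate in [18, Section 3]. For fixed $\beta<1$ and $\delta>0$, there is a fixed $d$ such that, with high probability, $S_d(x,x')\le e^{\delta n}\mu_0(x')$ for all $x,x'$.

Take $\delta$ from Proposition 3.1, and let $G_t$ be the density of $S_{d+t}(x,\cdot)$. Then $G_t\le e^{\delta n}$ for all $t\ge0$. By Jensen's inequality and the proposition,

$$\frac d{dt}\operatorname{Ent}G_t=-\sum_i\mathbb E\operatorname{Cov}(G_t,\log G_t\mid x_{-i})\le-\mathcal E(G_t)\le-\frac{(1-\beta)^2}{C_1}(\operatorname{Ent}G_t-C_\beta).$$

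Since $\operatorname{Ent}G_0\le n$, the density $G=G_{t_1}$ at $t_1=C_1(1-\beta)^{-2}\log n$ has entropy at most $C_\beta+1$. Hence $\mathbb E[G1_{\{G>R\}}]\le(C_\beta+2)/\log R\le\varepsilon/2$ for a large fixed $R$.

The remaining part $G1_{\{G\le R\}}$ has variance at most $R$. After a further time $t$, the total-variation distance is therefore at most $\varepsilon/2+\sqrt R\,e^{-\gamma(0)t}$. By Theorem 1.1, $t_{\rm mix}(\varepsilon)\le t_1+O_{\beta,\varepsilon}(1)$. ∎

## 4 A scalar quadratic inequality

Conditioning on an approximate TAP solution changes the Hessian by a matrix of finite rank. The next inequality shows that this change creates no eigenvalue below our bound.

**Lemma 4.1.** *Let $s>0$, $\xi=\xi_s$, and $0\le u<1$. Put*

$$m=\tanh\xi,\qquad v=1-m^2,\qquad A=\frac v{1-uv},\qquad\chi=\mathbb EA .$$

*If $j\,\mathbb E[vA]<1$, then every $w=A\,\ell(\xi)$, with $\ell$ of polynomial growth, satisfies*

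$$\mathbb E\frac{w^2}A\ge j(\mathbb Ew)^2+j\Big(2-\frac{j\chi}s\Big)(\mathbb E[mw])^2+\frac{2j}s\,\mathbb E[mw]\,\mathbb E[(\xi-s)w].\tag{4.1}$$

*Proof.* Let $w_e$ be the even part of $w$ as a function of $\xi$. Then $w=w_o+(1-m)w_e$ with $w_o$ odd. By (2.1),

$$\mathbb E\frac{w^2}A=\mathbb E\frac{w_o^2}A+\mathbb E\frac{vw_e^2}A,\qquad\mathbb E[(1-m)w]=\mathbb E[vw_e].$$

The same identity shows that $\alpha=\mathbb E[mw]$ and $\zeta=\mathbb E[\xi w]/s$ are unchanged when $w$ is replaced by $w_o$. The right side of (4.1) thus equals

$$j(\mathbb E[vw_e])^2+j(1-j\chi/s)\alpha^2+2j\alpha\zeta .$$

By Cauchy–Schwarz, $j(\mathbb E[vw_e])^2\le j\,\mathbb E[vA]\,\mathbb E[vw_e^2/A]\le\mathbb E[vw_e^2/A]$. It remains to bound the other two terms by $\mathbb E[w_o^2/A]$.

Introduce the Gram matrix of $m$ and $\xi/s$ with weight $A$, and the coefficient matrix:

$$P=\begin{pmatrix}a&c\\c&d\end{pmatrix}=\mathbb E\left[A\begin{pmatrix}m^2&m\xi/s\\m\xi/s&\xi^2/s^2\end{pmatrix}\right],\qquad N=j\begin{pmatrix}1-j\chi/s&1\\1&0\end{pmatrix}.$$

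We need $P^{1/2}NP^{1/2}\preceq I$. Since $P\succ0$ and $\det N<0$, one eigenvalue of this matrix is negative. It therefore suffices to prove positivity of

$$\det(I-PN)=(1-jc)^2-ja\,\{1+j(d-\chi/s)\}.$$

For odd $\phi$, Gaussian integration by parts and (2.1) give $\mathbb E[\xi\phi]=s\,\mathbb E[\phi'+m\phi]$. Apply this to $\phi=A\xi$ and to $\phi=Am$. Since $A'=-2mA/(1-uv)$ and $m\xi\ge0$,

$$d-\frac\chi s=\frac1s\,\mathbb E\Big[Am\xi\Big(1-\frac2{1-uv}\Big)\Big]\le-c,$$

$$c=\mathbb E[vA]+\mathbb E\Big[Am^2\Big(1-\frac2{1-uv}\Big)\Big]\le\mathbb E[vA]-a .$$

The second line gives $j(a+c)<1$. The first then gives $\det(I-PN)\ge(1-jc)(1-jc-ja)>0$. ∎

## 5 The TAP Hessian along Gaussian observations

**Proposition 5.1.** *Fix $t\in[0,T]$ and $\delta>0$. There is $\eta>0$ such that, for every $\rho>0$, the following event has planted probability at least $1-e^{-an}$ for some $a>0$ and all large $n$. There exists $y$ with $\|F_{Y(t)}(y)\|_n\le\rho$ and*

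$$\mathsf H(m')\succeq(\Lambda(t)^{-1}-\delta)I\quad\text{for all }m'\in(-1,1)^n\text{ with }\|m'-\tanh y\|_n\le\eta .$$

*Proof.* It suffices to prove that the event has probability tending to one, with $\delta/2$ and $\rho/2$ as tolerances. Indeed, moving the standard Gaussian coordinates in (1.2) by a distance $\iota\sqrt n$ changes $J$ in operator norm and $Y(t)$ in $\|\cdot\|_n$ by $O(\iota)$. For small $\iota$, the same $y$ then works with the original tolerances. Gaussian concentration for neighborhoods of a set gives the exponential bound.

At $t=0$, take $y=0$. Then $\mathsf H(m')\succeq(1+j-3j\eta^2-\|J\|)I$, and $\|J\|\to2\beta$ by contiguity. Assume from now on that $t>0$. We may replace $J$ by $W+\frac jn\mathbf 1\mathbf 1^T$, because the diagonal of the latter tends to zero in operator norm.

**An approximate root.** Put $s=s(t)$, $q=\mathbb E\tanh^2\xi_s$, and $b=1-q$. By (2.1), $q=\mathbb E\tanh\xi_s$, so $s=t+jq$. Start from $m^0=0$ and $m^1=\sqrt q\,\mathbf 1$, and define

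$$z^l=Wm^l-j\langle1-(m^l)^2\rangle m^{l-1},\qquad y^{l+1}=s\mathbf 1+\sqrt t\,g+z^l,\qquad m^{l+1}=\tanh y^{l+1}.$$

We use two standard facts about this iteration at a fixed depth $k$ [4, 12].

- *State evolution.* The empirical law of the coordinates of $(g,z^1,\dots,z^k)$ converges in probability, with all moments, to the law of a centered Gaussian vector $(G,Z_1,\dots,Z_k)$. Here $G$ is standard and independent of the $Z_l$, and $\mathbb EZ_lZ_{l'}=j\,\mathbb EM_lM_{l'}$, where $M_0=0$, $M_1=\sqrt q$, and $M_{l+1}=\tanh(s+\sqrt t\,G+Z_l)$.
- *Conditioning.* Given $g,Wm^1,\dots,Wm^k$, the compression of $W$ to the orthogonal complement of $m^1,\dots,m^k$ has the law of the same compression of an independent copy of $W$.

By induction, $s+\sqrt t\,G+Z_l\sim N(s,s)$. The variables $M_1,\dots,M_k$ are linearly independent. Indeed, if the first $l$ are, then $Z_l$ is not determined by $G,Z_1,\dots,Z_{l-1}$, and so neither is $M_{l+1}$.

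Since $\tanh$ is 1-Lipschitz, $\mathbb E(M_{l+1}-M_l)^2\le j\,\mathbb E(M_l-M_{l-1})^2$ for $l\ge2$. Substitution also gives

$$F_{Y(t)}(y^{k+1})=W(m^k-m^{k+1})+jb\,(m^{k+1}-m^{k-1})+o(\sqrt n).$$

We can thus fix $k$ so that, with high probability, $y=y^{k+1}$ has residual $\|F_{Y(t)}(y)\|_n\le\rho/2$ and $\|m^k-\tanh y\|_n\le\eta$. Below, the constants $C$ do not depend on $k$ or $\eta$. Errors $o(1)$ are in probability at fixed $k$, uniformly over the vectors involved.

**Gaussian comparison.** Let $\|w\|_n=1$. Write $w=w_\parallel+w_\perp$, where $w_\parallel=\sum_{l=1}^kc_lm^l$ is the orthogonal projection onto the span of these iterates. By linear independence, the $c_l$ are bounded at fixed $k$ with high probability. Put $z_c=\sum c_lz^l$ and $w_-=\sum c_lm^{l-1}$.

The recursion gives $Ww_\parallel=z_c+jb\,w_-+o(\sqrt n)$. Gaussian integration by parts gives $\mathbb EM_lZ_{l'}=jb\,\mathbb EM_{l-1}M_{l'}$, so $\langle w_\parallel z_c\rangle=jb\langle w_\parallel w_-\rangle+o(1)$. Since $w_-\perp w_\perp$, these identities imply

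$$\langle w\,Ww\rangle=2\langle wz_c\rangle+\langle w_\perp Ww_\perp\rangle+o(1).$$

With $v'=1-(m')^2$, we therefore have

$$\langle w\,\mathsf H(m')w\rangle=\langle w^2/v'\rangle+j\langle v'\rangle-j\langle w\rangle^2-2j\langle wm'\rangle^2-2\langle wz_c\rangle-\langle w_\perp Ww_\perp\rangle+o(1).$$

Condition on the iteration, and let $g'$ be a fresh standard Gaussian vector. The process $2\sqrt j\,\|w_\perp\|_n\langle g'w_\perp\rangle$ has larger mean-square increments than $\langle w_\perp Ww_\perp\rangle$, as computed in [17, Lemma 3.2]. By the Sudakov–Fernique inequality with a deterministic shift [23], substituting the former for the latter can only decrease the expected infimum over $(w,m')$.

Both infima are $O(n^{-1/2})$-Lipschitz functions of standard Gaussian variables, so they concentrate. Also $\langle g'w_\parallel\rangle=o(1)$. It is thus enough to bound from below

$$\Psi=\langle w^2/v'\rangle+j\langle v'\rangle-j\langle w\rangle^2-2j\langle wm'\rangle^2-2\langle w\Gamma\rangle,\qquad\Gamma=z_c+\sqrt j\,\|w_\perp\|_n\,g' .$$

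**Reduction to the scalar inequality.** Put $\alpha'=\langle wm^k\rangle$. Under state evolution, $y$ corresponds to $\xi\sim N(s,s)$. The vector $\Gamma$ corresponds to a centered variable, jointly Gaussian with $\xi$, with variance $j+o(1)$ and covariance $j\alpha'+o(1)$. Hence

$$\Gamma_0=\Gamma-\frac{j\alpha'}s(y-s\mathbf 1)$$

corresponds, up to $o(1)$, to a centered Gaussian independent of $\xi$, with variance $j-j^2\alpha'^2/s$.

Take $u=1-\varrho(t)$ and use the notation of Lemma 4.1. Since $A\le v/\varrho(t)$, we have $j\,\mathbb E[vA]\le\varrho(t)<1$.

Choose $\ell$ in the span of the three functions $1,\tanh,\mathrm{id}$ so that $\mathbb E[A\,\ell(\xi)\phi(\xi)]=\langle w\,\phi(y)\rangle$ for each of them in the role of $\phi$. Their weighted Gram matrix is invertible, so the coefficients of $\ell$ are bounded by $C$. Put $\mathsf L=\ell(y)+\Gamma_0$ and $\tilde A=v'/(1-uv')$. Completing the square gives

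$$\langle w^2/v'\rangle=u+\langle w^2/\tilde A\rangle\ge u+2\langle w\mathsf L\rangle-\langle\tilde A\mathsf L^2\rangle .$$

By the choice of $\ell$, $\langle w\mathsf L\rangle=\mathbb E[A\ell^2]+\langle w\Gamma_0\rangle$. Moreover, $\langle\mathsf L^4\rangle\le C$ with high probability, and $\tilde A$ is a Lipschitz function of $m'$. Replacing $m'$ by $\tanh y$ and applying state evolution yields

$$\langle\tilde A\mathsf L^2\rangle\le\mathbb E[A\ell^2]+\chi\Big(j-\frac{j^2\alpha'^2}s\Big)+C\eta+o(1).$$

Both $\alpha'$ and $\langle wm'\rangle$ are within $\eta$ of $\langle w\tanh y\rangle$. Substituting these estimates in $\Psi$, we obtain

$$\Psi\ge u-j(\chi-b)+\mathcal Q-C\eta-o(1),$$

where $\mathcal Q$ is the left side of (4.1) minus its right side, evaluated at the function $A\ell$. Lemma 4.1 gives $\mathcal Q\ge0$. Finally, $A-v=uvA$ implies

$$u-j(\chi-b)=u\,(1-j\,\mathbb E[vA])\ge(1-\varrho(t))^2 .$$

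Choosing $\eta$ with $C\eta<\delta/4$ completes the proof. ∎

*Proof of Input 2.* Fix $t_0\in[0,T]$. Choose $\delta>0$ with $\Lambda(t_0)^{-1}-\delta>(\Lambda(t_0)+1)^{-1}$, and let $\eta_0$ be the radius given by Proposition 5.1. With $C$ from Proposition 1.3(2), choose $\rho<\kappa/3$ such that $3C\rho\le\eta_0/2$.

If $p(J)$ is the conditional failure probability in Proposition 5.1 at time $t_0$, then $\mathbb E[L(J)p(J)]\le e^{-an}$. Markov's inequality and tightness of $\log L$ make that event exponentially likely under the original law.

On a sufficiently short interval around $t_0$, we have $\Lambda(t_0)^{-1}-\delta\ge(\Lambda(t)+1)^{-1}$. It is also exponentially likely that $Y(t)$ is $4\kappa$-stable and $\|Y(t)-Y(t_0)\|_n\le\rho$ throughout that interval.

On these events, any $h$ with $\|h-Y(t)\|_n\le\rho$ is $\kappa$-stable and satisfies $\|F_h(y)\|_n\le3\rho$. Hence $\|y-y_*(h)\|_n\le\eta_0/2$, and (1.3) holds on the interval with $\eta=\min(\rho,\eta_0/2)$. Finitely many such intervals cover $[0,T]$. ∎

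## 6 The posterior covariance

We now prove Input 3. For a symmetric tensor $K$, let $K[e]$ denote its contraction with a vector $e$, and put $\|K\|_*=\sup_{\|e\|=1}\|K[e]\|_F$. Note that $\|K\|_F\le\sqrt n\,\|K\|_*$.

### 6.1 Cumulants of the cavity laws

**Lemma 6.1.** *Suppose a law on the cube satisfies $\operatorname{Var}f\le C_0\,\mathbb E\sum_i(d_if)^2$ for all $f$. Then its cumulant tensors $K_p$ satisfy, for $p\ge1$,*

$$\|K_{p+1}[e]\|_F\le C(p,C_0)\operatorname{Var}(e\cdot x)^{1/2}.$$

*In particular, $\|K_{p+1}\|_*$ is bounded independently of the dimension.*

*Proof.* Let $\tilde x=x+g$, with $g$ an independent standard Gaussian vector. For a polynomial $f$, put $\bar f(x)=\mathbb E_gf(x+g)$. Then $d_i\bar f(x)$ is an average of $\partial_i\bar f$ over points within distance two of $x$. A Gaussian shift of this length has a likelihood ratio with second moment at most $e^4$, so $(d_i\bar f(x))^2\le e^4\,\mathbb E_g(\partial_if(x+g))^2$. The Gaussian Poincaré inequality and the decomposition of variance now give

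$$\operatorname{Var}f(\tilde x)\le C_2\,\mathbb E\|\nabla f(\tilde x)\|^2,\qquad C_2=1+e^4C_0 .$$

For a symmetric $p$-tensor $\mathsf T$, define the Appell polynomial

$$P_{\mathsf T}(z)=\mathsf T\cdot\nabla_\theta^p\frac{e^{\theta\cdot z}}{\mathbb Ee^{\theta\cdot\tilde x}}\Big|_{\theta=0}.$$

It is centered for $p\ge1$, and $\partial_lP_{\mathsf T}=pP_{\mathsf T[e_l]}$. Induction gives $\mathbb EP_{\mathsf T}(\tilde x)^2\le C_2^p(p!)^2\|\mathsf T\|_F^2$. Differentiating the tilted mean of $e\cdot x$ shows that $\mathsf T\cdot K_{p+1}[e]=\operatorname{Cov}(e\cdot x,P_{\mathsf T}(\tilde x))$. Cauchy–Schwarz finishes the proof. ∎

Fix $t\in[0,T]$ and $h=Y(t)$. For a set $S$ of sites, let $K^S_p(\theta)$ be the $p$th cumulant of the Ising law on $S^c$ with interaction $J_{S^cS^c}$ and field $h_{S^c}+\theta$. Thus $K_1^S$ is its mean. We pad tensors with zeros when comparing them.

Let $\mathcal G_i$ be the event that

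$$\|K^{\{i\}}_p(\theta)\|_*\le C\qquad(2\le p\le4,\ \|\theta\|\le3),$$

$$\|K_3^{\{i,k\}}(0)\|_*+\|K_3^{\{i\}}(0)-K_3^{\{i,k\}}(0)\|_F\le C\qquad(k\ne i).$$

This event does not involve the $i$th row $J_i$ of $J$.

**Lemma 6.2.** *For a suitable $C$, with high probability all the events $\mathcal G_i$ hold.*

*Proof.* By Lemmas 2.2 and 2.3, Lemma 6.1 applies with one constant to every $\mu_{h'}$ with $h'\in\mathcal U(h)$. Its conclusion passes to limits of these laws.

For $|S|\le2$, the cavity law at $\theta$ is obtained by taking $h'=h+\theta-\sum_{i\in S}J_i$ on $S^c$ and sending $h'_S$ to $+\infty$. When $\|\theta\|\le3$, these fields belong to $\mathcal U(h)$. This proves the bounds in $\|\cdot\|_*$.

To compare the third cumulants, start from the cavity law for $\{i\}$ and raise the field at $k$ to $+\infty$. The derivative of $K_3$ is $K_4[e_k]$, whose Frobenius norm is at most $C\operatorname{Var}(x_k)^{1/2}$. As a function of the field at $k$, this standard deviation is a translate of $\operatorname{sech}$. The total change is therefore at most $C\pi$.

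The limit is the cavity law for $\{i,k\}$ at $\theta=J_k$. Moving $\theta$ linearly to zero changes $K_3$ by at most another constant. ∎

### 6.2 One row of the covariance equation

We work under (1.2), where Lemma 6.2 remains valid by contiguity. Condition on $h$ and on the couplings outside row $i$, assume $\mathcal G_i$, and drop the superscript $\{i\}$. The row is

$$z=\theta_0+\sigma g_i,\qquad\theta_0=\tfrac jn\mathbf 1,\qquad\sigma^2=\tfrac jn,$$

where $g_i$ is standard Gaussian in $\mathbb R^{n-1}$. Write $O_2(\epsilon)$ for a scalar or vector whose conditional $L^2$ norm is at most $C\epsilon$.

The event $\|\sigma g_i\|>2$ has exponentially small probability, and all cumulants are bounded by powers of $n$. Its contribution is negligible in every estimate below. Put $\bar K_p(\theta)=\mathbb EK_p(\theta+\sigma g_i)$ and $\bar K_p=\bar K_p(0)$. The bounds in $\|\cdot\|_*$ hold for $\bar K_p(\theta)$ when $\|\theta\|\le1$. Define

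$$R_i=\sigma^2\bar K_3[g_ig_i^T-I].$$

Expand $\varphi_\pm(g_i)=K_1(\pm z)$ into Hermite components $\varphi_\pm^{(r)}$. Since $\|\theta_0\|\le n^{-1/2}$, the first three are

$$\varphi^{(0)}_\pm=\bar K_1(\pm\theta_0)=\bar K_1\pm\bar K_2\theta_0+O(1/n),$$

$$\varphi^{(1)}_\pm=\pm\sigma\bar K_2(\pm\theta_0)g_i=\pm\sigma\bar K_2g_i+O_2(1/n),$$

$$\varphi^{(2)}_\pm=\tfrac12\sigma^2\bar K_3(\pm\theta_0)[g_ig_i^T-I]=\tfrac12R_i+O_2(1/n).$$

The higher components satisfy

$$\sum_{r\ge3}r^2\,\mathbb E\|\varphi_\pm^{(r)}\|^2\le\tfrac32\,\mathbb E\|\nabla^3\varphi_\pm\|_F^2=\tfrac32\sigma^6\,\mathbb E\|K_4(\pm z)\|_F^2\le Cn^{-2}.$$

In particular,

$$d:=\tfrac12\big(K_1(z)-K_1(-z)\big)=\bar K_2z+O_2(1/n).\tag{6.1}$$

Next use the identity $(g_i\cdot\nabla-\Delta)\varphi_\pm=\sum_rr\varphi_\pm^{(r)}$. Differentiating $\operatorname{Tr}K_2=n-1-\|K_1\|^2$ gives $\Delta\varphi_\pm=-2\sigma^2\psi(\pm z)$, where $\psi=K_2K_1$. The Gaussian Poincaré inequality and the bound on $\|K_3\|_*$ give $K_2(\pm z)\theta_0=\bar K_2\theta_0+O_2(1/n)$. Therefore

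$$K_2(\pm z)z=\bar K_2z\pm R_i\mp2\sigma^2\psi(\pm z)+O_2(1/n).\tag{6.2}$$

Return to the full system, with $m=m(h)$, $\Sigma=\Sigma(h)$, $v_i=1-m_i^2$, and $p_\pm=(1\pm m_i)/2$. Conditioning on $x_i$ gives

$$m_{-i}=\sum_\pm p_\pm K_1(\pm z),\qquad\Sigma_{-i,i}=v_id,\qquad\Sigma_{-i,-i}=\sum_\pm p_\pm K_2(\pm z)+v_idd^T.\tag{6.3}$$

We claim that

$$(\Sigma m)_i=O_2(1),\qquad(\Sigma m)_{-i}=\psi(\pm z)+O_2(1).\tag{6.4}$$

When $\|z\|\le3$, the vectors $m_{-i}$, $K_1(\pm z)$, and $\bar K_1$ are within $C$ of one another, and $\|d\|\le C$. By (6.1), $d\cdot m_{-i}=z\cdot\bar K_2\bar K_1+O_2(1)=O_2(1)$. With (6.3), this proves the first claim and shows that $(\Sigma m)_{-i}=\sum_\pm p_\pm\psi(\pm z)+O_2(1)$.

Furthermore, $\|\nabla\psi\|_F\le\|K_2^2\|_F+\|K_3[K_1]\|_F\le C\sqrt n$. The Gaussian Poincaré inequality bounds the fluctuations of $\psi(\pm z)$ by $O_2(1)$. Their means differ by at most $C\sqrt n\,\|\theta_0\|\le C$. This proves (6.4).

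Set $\omega_i=j\langle1-m^2\rangle-z\cdot d$ and $\mathsf H=\mathsf H(m)$. By (6.3),

$$(\mathsf H\Sigma)_{ii}=1+\omega_iv_i-2\sigma^2m_i(\Sigma m)_i,$$

$$(\mathsf H\Sigma)_{i,-i}=d+\omega_iv_id-\sum_\pm p_\pm K_2(\pm z)z-2\sigma^2m_i(\Sigma m)_{-i}.$$

Insert (6.1), (6.2), and (6.4). The terms $\bar K_2z$ cancel, and so do the terms involving $(\Sigma m)_{-i}$. What remains is

$$(\mathsf H\Sigma-I)_{i,\cdot}=\omega_i\Sigma_{i,\cdot}-m_iR_i+O_2(1/n).\tag{6.5}$$

### 6.3 Summing the rows

*Proof of Input 3.* Work on $\bigcap_i\mathcal G_i$. We show that each term in (6.5) forms a matrix of vanishing operator norm. For the last term, the expected squared Frobenius norm on this event is $O(1/n)$.

For the first term, (6.1) gives $z\cdot d=z^T\bar K_2z+O_2(1/n)$. The Gaussian quadratic form differs from $\sigma^2\operatorname{Tr}\bar K_2$ by $O(n^{-1/2})$ in $L^4$. When $\|z\|\le3$, we also have $\operatorname{Tr}\bar K_2=n-\|m\|^2+O(\sqrt n)$. Hence $\mathbb P(\mathcal G_i,\ |\omega_i|>\delta)\le C_\delta n^{-2}$ for each $\delta>0$. A union bound and $\|\Sigma\|\le C$ give $\|D_\omega\Sigma\|\to0$ in probability.

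Finally, let $R$ be the matrix with rows $R_i$. Fix $i\ne k$, and define $R_i',R_k'$ by using $K_3^{\{i,k\}}(0)$ in place of the respective tensors $\bar K_3$. On $\mathcal G_i$, this changes the tensor in $R_i$ by $O(1)$ in Frobenius norm, by the bounds on $K_3$ and $K_4$. Moments of Gaussian quadratic polynomials are comparable, so

$$\mathbb E[1_{\mathcal G_i}\|R_i-R'_i\|^4]\le Cn^{-4},\qquad\mathbb E[1_{\mathcal G_i}\|R_i\|^4]\le Cn^{-2}.$$

Given $h$ and the couplings outside rows $i$ and $k$, the vectors $R_i'$ and $R_k'$ are centered and independent, since neither involves $J_{ik}$. Their common covariance has operator norm $2\sigma^4\|K_3^{\{i,k\}}(0)\|_*^2$. When this tensor norm is at most $C$, the conditional mean of $(R_i'\cdot R_k')^2$ is thus at most $Cn^{-3}$.

By Cauchy–Schwarz, $\mathbb E[1_{\mathcal G_i\cap\mathcal G_k}(R_i\cdot R_k)^2]\le Cn^{-3}$. Since $\|R\|^4\le\sum_{i,k}(R_i\cdot R_k)^2$, the expectation of $\|R\|^4$ on $\bigcap_i\mathcal G_i$ is $O(1/n)$.

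We conclude that $\|\mathsf H\Sigma-I\|\to0$ in planted probability. Contiguity transfers this to the original law. ∎

## 7 A terminal gap uniform in the temperature

It remains to prove Input 1. The argument is that of [17, Proposition 8.3], which adapts Wang's method [24]. We check that its constants can be chosen independently of $\beta$.

For an interaction matrix, let $U$ be its entrywise hyperbolic tangent. Put $Q_{ik}=U_{ik}^2$ and $r_4=\max_i\sum_kU_{ik}^4$. Let $\mathcal L$ and $\mathcal D$ be the generator and Dirichlet form at an arbitrary field, $v_i$ the conditional variance of spin $i$, and $a_i=v_id_if$. By [17, Lemma 8.1], if $\max|U_{ik}|$ is below an absolute threshold, then

$$\mathbb E(\mathcal Lf)^2\ge(1-C_0r_4)\mathcal D(f)-\mathbb E\big[a^TUa+C_0|a|^TQ|a|\big],\tag{7.1}$$

where $C_0$ is absolute.

The matrix $J^*=J/(2\beta)$ has a law that does not depend on $\beta$. Applied to it, [17, Lemma 8.2] gives an absolute $M$ and, for each $\epsilon>0$, a number $\alpha=\alpha(\epsilon)>0$ such that, with high probability,

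$$\max|J^*_{ik}|\le n^{-1/4},\quad r_4^*\le Mn^{-1/2},\quad\|U^*\|,\|Q^*\|\le M,\quad\|U^*_{SS}\|,\|Q^*_{SS}\|\le\epsilon\ \ (|S|\le\alpha n).$$

For the interaction $uJ$, $0\le u\le1$, and large $n$, we have entrywise $Q\le5Q^*$ and $|U-2\beta uU^*|\le Cn^{-1/4}Q^*$. So $r_4=o(1)$, and $U,Q$ obey the same norm bounds with $5M$ and $5\epsilon$, simultaneously in $u$.

Choose an absolute $\epsilon$, and then an absolute $T\ge144$, such that

$$(1+C_0)\big(5\epsilon+15M\operatorname{sech}(T/2)\big)\le\tfrac14,\qquad\frac{4(3\sqrt T+3)^2}{T^2}\le\frac\alpha2 .$$

Let $h$ be terminal. Since $\|J\|\le3$, for every $x$ the set $S(x)=\{i:|h_i+u(Jx)_i|<T/2\}$ has at most $2+\alpha n/2\le\alpha n$ elements. Outside this set, $v_i\le\operatorname{sech}^2(T/2)$.

Splitting $a$ between $S(x)$ and its complement bounds each of $a^TUa$ and $|a|^TQ|a|$ by

$$\big(5\epsilon+15M\operatorname{sech}(T/2)\big)\sum_iv_i(d_if)^2 .$$

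Thus (7.1) gives $\mathbb E(\mathcal Lf)^2\ge\frac12\mathcal D(f)$ for large $n$. Applied to eigenfunctions, this says that the gap is at least $1/2$. This proves Input 1 and completes the proofs of both theorems. ∎
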